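# PERTURBATION OF FRITZ JOHN POINTS AND VECTOR FIELDS ON SPHERES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that the Kuhn-Tucker points of a $\mathcal C^2$ problem with $n$ variables and $m$ constraints depend proto-differentiably on parameters once $n+m$ canonical perturbations are added. We determine how many added parameters are needed when the perturbation is additive and is chosen before the data. The setting is nonlinear programming or, more generally, composite optimization with a polyhedral support function. For Kuhn-Tucker points, $n+m$ is optimal. For Fritz John points, which account for all local minimizers without a constraint qualification, the canonical perturbations can fail. If there are $e$ equality constraints and the data and perturbation are of class $\mathcal C^{2,\alpha}$, $0\le\alpha\le1$, the least number of parameters is $m+l$, where $l$ is the least dimension admitting a nonsingular bilinear map $\mathbb R^{e+1}\times\mathbb R^n\to\mathbb R^l$. Thus $n+m$ parameters suffice exactly when the $(n-1)$-sphere carries $e$ independent vector fields. In class $\mathcal C^3$, a suitable choice of $n+m$ parameters always gives proto-differentiability, but $m+l$ are still needed if the derivative is to be given by linearization.

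**Keywords:** Sensitivity analysis, proto-differentiability, Fritz John conditions, nonsingular bilinear maps, Radon-Hurwitz numbers.

## 1. Introduction

We study problems of the form

$$(\mathcal P)\qquad \text{minimize } f(x)+h(F(x))\text{ over }x\in X,\qquad\text{where } h(\nu)=\sup_{y\in Y}y\cdot\nu .$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, with $n,m\ge1$, are fixed convex polyhedra with nonempty interior, and the data $D=(f,F)$ are at least $\mathcal C^2$. This is the model of Rockafellar [1] with his function $g$ equal to zero. We write $E$ for the lineality space of $Y$ and put $e=\dim E$.

**Example 1.** The choice $Y=\mathbb R^e\times\mathbb R_+^{m-e}$ gives nonlinear programming with $e$ equations and $m-e$ inequalities. Bounded sets $Y$, for which $e=0$, give linear penalties and max functions.

Two results of [1] are our starting point. A local minimizer that satisfies a constraint qualification has a Kuhn-Tucker multiplier. And if the data depend on a parameter $w$, the Kuhn-Tucker mapping is proto-differentiable, provided that $n+m$ further parameters are introduced to tilt $f$ and shift $F$. We ask whether fewer parameters could do, and how many it takes to reach the minimizers at which the constraint qualification fails.

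Let $U=\operatorname{dom}h$, and let $\Lambda\subset\mathbb R^{1+m}$ be the closed cone generated by $\{1\}\times Y$. Its lineality space is $\{0\}\times E$. Let $\Gamma$ consist of the pairs $(\lambda,\nu)$, with $\lambda=(y_0,y)\in\Lambda$, such that

$$y_0>0,\ \ \nu\in N_Y(y/y_0)\qquad\text{or}\qquad y_0=0,\ \ \nu\in U,\ \ y\in N_U(\nu).$$

Then $\Gamma$ is the union of the products $\Lambda'\times N'$ over the nonempty faces $Y'$ of $Y$. Here $\Lambda'$ is the closed cone generated by $\{1\}\times Y'$, and $N'$ is the normal cone to $Y$ along the relative interior of $Y'$. So $\Gamma$ is a finite union of polyhedra, and it is preserved when $\lambda$ is multiplied by a positive scalar or translated by an element of $\{0\}\times E$. Moreover,

$$\Lambda\times\{0\}\subset\Gamma,\qquad\text{and}\qquad \nu=0\ \text{ whenever }(\lambda,\nu)\in\Gamma,\ \lambda\in\operatorname{int}\Lambda. \tag{1.1}$$

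**Definition 1.** *A Fritz John point is a pair $(x,\lambda)\in X\times\Lambda$ with $|\lambda|=1$ and*

$$-\lambda\nabla D(x)\in N_X(x),\qquad(\lambda,F(x))\in\Gamma. \tag{1.2}$$

*A Kuhn-Tucker point is a pair $(x,y)\in X\times Y$ such that (1.2) holds with $\lambda=(1,y)$.*

The constraint qualification of [1] says that (1.2) has no nonzero solution $\lambda$ with $y_0=0$. By [1, Theorem 1], every local minimizer therefore belongs to a Fritz John point.

**Definition 2.** *A vector $\zeta'$ is tangent to a set at a point $\zeta$ of it if the set contains points $\zeta+t\zeta'+o(t)$ along some sequence $t\downarrow0$. It is derivable if such points exist for all small $t>0$. A set-valued mapping is proto-differentiable if, at every point of its graph, every tangent vector is derivable.*

This is equivalent to [1, Definition 3], and the tangent cone is then the graph of the proto-derivative.

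We work in the classes $\mathcal C^{2,\alpha}$, $0\le\alpha\le1$, and $\mathcal C^r$, $3\le r\le\infty$. Hölder conditions are local, and $\mathcal C^{2,0}$ means $\mathcal C^2$.

**Definition 3.** *A scheme with $k$ parameters is a mapping $P=(\varphi,\Phi):\mathbb R^k\times\mathbb R^n\to\mathbb R\times\mathbb R^m$ with $P(0,\cdot)=0$. Given data $D(w,x)$, $w\in\mathbb R^d$, consider $(\mathcal P)$ with the perturbed data*

$$\tilde D=(\tilde f,\tilde F)=D(w,x)+P(s,x).$$

*Let $S_{KT}(s,w)$ be its set of Kuhn-Tucker points, $S_{FJ}(s,w)$ its set of Fritz John points, and $S_{pr}(s,w)$ the set of $x$-components of the latter. A scheme of a given class is adequate for one of these mappings if that mapping is proto-differentiable for every $d$ and all data of the same class.*

Schemes may be nonlinear in both $s$ and $x$. By [1, Theorem 3], the canonical scheme $P(u,v,x)=(-x\cdot v,-u)$ is adequate for $S_{KT}$. It need not be adequate for the other two mappings. To see this, and for later use, put

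$$t_j=4^{-j},\qquad\gamma(w)=\exp(-1/w^2)\cos^2(\pi\log_4|w|),\qquad\gamma(0)=0. \tag{1.3}$$

The function $\gamma$ is $\mathcal C^\infty$ and vanishes at the points $2t_j$. If $w=t_j+o(t_j)$, then $\gamma(w)\ge\exp(-2/t_j^2)$ for large $j$.

**Example 2.** Minimize $x\in\mathbb R$ subject to $F(w,x)=\exp(-1/x^4)+\gamma(w)x\le0$, and add the canonical perturbations. At $u=v=w=0$ the unique minimizer is $x=0$, with multiplier $\lambda=(0,1)$. The same pair is a Fritz John point at $u=v=0$, $w=2t_j$. Hence the vector with $w'=1$ and all other components zero is tangent to the graphs of $S_{FJ}$ and $S_{pr}$.

It is not derivable. If $w=t_j+o(t_j)$ and $x,v=o(t_j)$, then $\nabla_xF>0$ and $1-v>0$ for large $j$, so $y_0(1-v)+y\nabla_xF=0$ has no nonzero solution with $y_0,y\ge0$.

A bilinear map $b:\mathbb R^r\times\mathbb R^n\to\mathbb R^l$ is called *nonsingular* if $b(p,\xi)=0$ implies $p=0$ or $\xi=0$. The least $l$ for which one exists is denoted by $r\#n$. Our main result is the following.

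**Theorem 1.**

(a) *In each of the classes, the least number of parameters in a scheme adequate for $S_{KT}$ is $m+n$.*

(b) *In the class $\mathcal C^{2,\alpha}$, $0\le\alpha\le1$, the least number for $S_{FJ}$ is*

$$m+\big((e+1)\#n\big).$$

*This many parameters also suffice for $S_{pr}$, and they are necessary for $S_{pr}$ when $Y=\mathbb R^m$ and $m<n$.*

(c) *In the class $\mathcal C^r$, $3\le r\le\infty$, the least number for $S_{FJ}$ is $m+n$. This many also suffice for $S_{pr}$.*

Topology enters for a simple reason. With $e$ equations, the Kuhn-Tucker multipliers fill an affine chart of real projective $e$-space. The Fritz John multipliers fill the whole projective space, and one scheme has to serve them all.

The numbers $r\#n$ are not known in general, but three classical facts apply; see [2, Chapter 12] or [3, Sections 2.2 and 3.1].

- One has $n\le r\#n\le n+r-1$. The upper bound comes from multiplication of polynomials.
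- By the theorems of Hurwitz, Radon and Adams [4], $r\#n=n$ if and only if $r\le\rho(n)$. Here $\rho(n)=2^b+8c$ when $n$ is an odd multiple of $2^{b+4c}$ with $0\le b\le3$. Also, $\rho(n)-1$ is the largest number of pointwise independent continuous tangent vector fields on the $(n-1)$-sphere.
- By the theorem of Hopf [5] and Stiefel, $r\#n=n+r-1$ when $\binom{n+r-2}{r-1}$ is odd.

**Corollary.** *In the class $\mathcal C^{2,\alpha}$, $0\le\alpha\le1$, a scheme with $m+n$ parameters can be adequate for $S_{FJ}$ if and only if the $(n-1)$-sphere carries $e$ pointwise independent continuous tangent vector fields. One never needs more than $m+n+e$ parameters, and one needs that many when $\binom{n+e-1}{e}$ is odd.*

For instance, with a single equation the count $m+n$ of [1] can be kept if and only if $n$ is even. With eight equations and no inequalities, 16 variables require 24 parameters, whereas 17 variables require 33.

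## 2. Adequate parameterizations

The cone $\Lambda$ is pointed modulo $\{0\}\times E$. So there is a linear functional $\pi_0$ that vanishes on that subspace and is positive on the rest of $\Lambda$. Define

$$\pi:\mathbb R^{1+m}\to\mathbb R\times E,\qquad\pi\lambda=(\pi_0(\lambda),\operatorname{proj}_Ey).$$

Then $\pi\lambda\ne0$ for every nonzero $\lambda\in\Lambda$, and $\pi(0,q)=(0,q)$ for $q\in E$.

Let $A$ be a linear mapping from $\mathbb R\times E$ to the $n\times l$ matrices. It determines a polynomial scheme $P_A$, with parameters $s=(u,v)\in\mathbb R^m\times\mathbb R^l$, through the identity

$$\lambda\cdot P_A(u,v,x)=-y\cdot u-x\cdot A(\pi\lambda)v\qquad\text{for all }\lambda=(y_0,y). \tag{2.1}$$

This scheme shifts $F$ as before, but it tilts the constraints as well as the objective.

**Definition 4.** *The mapping $A$ is nonsingular if $A(p)$ has rank $n$ for every $p\ne0$. It is transversal if $l=n$ and, for every $p\ne0$, each linear map $\ker A(p)\to\mathbb R^n/\operatorname{rge}A(p)$ is induced by $A(0,q)$ for some $q\in E$.*

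**Proposition 1.** *There is a nonsingular $A$ with $l=(e+1)\#n$, and there is a transversal $A$.*

**Proof.** Nonsingularity of $A$ is the same as nonsingularity of the bilinear map $(p,\xi)\mapsto A(p)^T\xi$. This gives the first assertion.

Now take $l=n$. The evaluations $(A,q)\mapsto A(1,q)$, for $q\in E$, and $(A,q)\mapsto A(0,q)$, for $q\in E\setminus\{0\}$, are submersions. By the parametric transversality theorem, for almost every $A$ both resulting maps of $q$ are transversal to each manifold of matrices of fixed rank. The tangent space to such a manifold at $M$ consists of the matrices that carry $\ker M$ into $\operatorname{rge}M$. This yields the condition of Definition 4 at all nonzero $p$ of the form $(1,q)$ or $(0,q)$, and hence, by scaling, at all $p\ne0$. □

For an explicit nonsingular scheme in the nonlinear program of Example 1, take $v\in\mathbb R^{n+e}$. Tilt the objective and every inequality by $(v_1,\dots,v_n)$, and tilt the $i$th equation by $(v_{i+1},\dots,v_{i+n})$.

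If $A$ is nonsingular, an error in the stationarity condition can be removed by a proportional change in $v$. If $A$ is only transversal, the multiplier must move too, and the cost is the square root of the error. We need this estimate to be uniform.

**Proposition 2.** *Let $A$ be transversal. Let $(p,R)$ range over a compact set of pairs in which $p\in\mathbb R\times E$ is nonzero and $R:E\to\mathbb R^n$ is linear. There are $\kappa,\varepsilon>0$ such that, for all these pairs and all $b\in\mathbb R^n$ with $|b|\le\varepsilon$, the equation*

$$A(p)\sigma+Rq+A(0,q)\sigma=b \tag{2.2}$$

*has a solution $(\sigma,q)\in\mathbb R^n\times E$ with $|(\sigma,q)|\le\kappa|b|^{1/2}$.*

**Proof.** Otherwise there are $(p_j,R_j)$ and $b_j$, with $0<|b_j|\le j^{-4}$, for which (2.2) has no solution in the ball of radius $\delta_j=j|b_j|^{1/2}$. Note that $\delta_j\to0$. Put

$$M_j=A(p_j),\qquad G_j=(M_jM_j^T+R_jR_j^T+\delta_j^2I)^{1/2}.$$

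Replacing $(\sigma,q)$ by $\delta_j(\sigma,q)$, we find that

$$G_j^{-1}M_j\sigma+G_j^{-1}R_jq+\delta_jG_j^{-1}A(0,q)\sigma=\delta_j^{-1}G_j^{-1}b_j \tag{2.3}$$

has no solution in the unit ball. The right side has norm at most $|b_j|/\delta_j^2=j^{-2}$.

The block matrix $G_j^{-1}[M_j,R_j,\delta_jI]$ has orthonormal rows. Along a subsequence it converges to some $[M_\infty,R_\infty,C]$, while $p_j\to p\ne0$ and $G_j\to G$. With $M=A(p)$ we have

$$M_\infty M_\infty^T+R_\infty R_\infty^T+CC^T=I,\qquad GM_\infty=M,\qquad CM=0. \tag{2.4}$$

The last identity holds because $CM=\lim\delta_j(G_j^{-1}M_j)$. For $z=(\sigma,q)$, write

$$Lz=M_\infty\sigma+R_\infty q,\qquad B(z)=CA(0,q)\sigma.$$

It suffices to show that $L+B$ has a zero with surjective Jacobian in the open unit ball. Such a zero survives small changes in the coefficients, by the implicit function theorem, and so gives a solution of (2.3) in that ball for large $j$.

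Let $\Pi$ be the orthogonal projection onto $V=(\operatorname{rge}L)^\perp$. If $V=\{0\}$, the origin is the required zero. Otherwise put $K=\ker M_\infty$, $a=\dim V$ and $c=\dim K$, so that $c\ge a\ge1$. By (2.4), $K\subset\ker M$, and $\Pi C$ induces a surjection from $\mathbb R^n/\operatorname{rge}M$ onto $V$. Transversality therefore implies that

$$q\mapsto\Pi CA(0,q)|_K$$

maps $E$ onto the space of all linear maps $K\to V$.

The subspace $E_0=\{q\in E\mid R_\infty q\in\operatorname{rge}M_\infty\}$ has codimension $(n-a)-(n-c)=c-a$ in $E$. Its image thus has codimension at most $c-a$. On the other hand, the maps $K\to V$ of rank $i<a$ form a manifold of codimension $(a-i)(c-i)\ge c-a+1$. Hence there is $q_0\in E_0$ such that $\Pi CA(0,q_0)$ maps $K$ onto $V$. Choose $\sigma_0$ so that $z_0=(\sigma_0,q_0)$ satisfies $Lz_0=0$. After adding an element of $K$ to $\sigma_0$, we also have $\Pi B(z_0)=0$.

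Now set

$$\Theta_t(z)=Lz+\Pi B(z)+t(I-\Pi)B(z).$$

Then $\Theta_0(z_0)=0$. The Jacobian of $\Theta_0$ at $z_0$ maps $K\times\{0\}$ onto $V$, and its component in $V^\perp$ is $L$, so it is surjective. For small $t>0$, therefore, $\Theta_t$ has a zero $z_t$ near $z_0$ with surjective Jacobian. Since

$$(L+B)(tz)=\big(t(I-\Pi)+t^2\Pi\big)\Theta_t(z),$$

the point $tz_t$ is the required zero. □

To describe derivatives, put $\mu=-\lambda\nabla_x\tilde D$ and $\nu=\tilde F$. At a point of $\operatorname{gph}S_{FJ}$, let $\mu'$ and $\nu'$ be the derivatives of these expressions in a direction $(s',w',x',\lambda')$. The *linearized conditions* on this direction are

$$\begin{gathered}(x',\mu')\text{ is tangent to }\operatorname{gph}N_X\text{ at }(x,\mu),\\ (\lambda',\nu')\text{ is tangent to }\Gamma\text{ at }(\lambda,\nu),\qquad\lambda\cdot\lambda'=0.\end{gathered} \tag{2.5}$$

**Theorem 2.** *Let the scheme be $P_A$.*

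(a) *If $A$ is nonsingular and $D$ is $\mathcal C^2$, then $S_{FJ}$ and $S_{pr}$ are proto-differentiable, and the proto-derivative of $S_{FJ}$ is given by (2.5).*

(b) *If $A$ is transversal and $D$ is $\mathcal C^3$, then $S_{FJ}$ and $S_{pr}$ are proto-differentiable.*

**Proof.** For polynomial data both graphs are semialgebraic. Every tangent vector $\zeta'$ to a semialgebraic set $Z$ at a point $\zeta$ is derivable, because the semialgebraic function $t\mapsto\operatorname{dist}(\zeta+t\zeta',Z)/t$ has a limit as $t\downarrow0$. We reduce the general case to this one.

Fix a point of either graph, with components $(\bar u,\bar v,\bar w,\bar x)$. Let $\hat D$ be the Taylor polynomial of $D$ at $(\bar w,\bar x)$, of degree two in case (a) and degree three in case (b). The fixed point also lies in the corresponding graph for $\hat D$.

Suppose that $(x,\lambda)$ is a Fritz John point for $D$ at $(u,v,w)$, where $(u,v,w,x)=(\bar u,\bar v,\bar w,\bar x)+O(t)$. Keeping $w$ and $x$, we seek $\hat v=v+\sigma$ and $\hat\lambda=\lambda+(0,q)$, with $q\in E$, such that

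$$\hat\lambda\nabla_x\hat D-A(\pi\hat\lambda)\hat v=\lambda\nabla_xD-A(\pi\lambda)v.$$

This is equation (2.2) with

$$p=\pi\lambda,\qquad Rq=A(0,q)v-(0,q)\nabla_x\hat D,\qquad b=\lambda(\nabla_x\hat D-\nabla_xD).$$

Here $R$ is bounded, and $p$ stays in a compact set that excludes $0$. In case (a) we have $b=o(t)$, and we take $q=0$ and $\sigma=A(p)^T(A(p)A(p)^T)^{-1}b$. In case (b) we have $b=o(t^2)$, and we use Proposition 2. Either way $(\sigma,q)=o(t)$, uniformly in $\lambda$.

Next choose $\hat u=u+o(t)$ so that the value $\nu$ of the perturbed constraint function is unchanged. By the invariance of $\Gamma$, the pair $(x,\hat\lambda/|\hat\lambda|)$ is a Fritz John point for $\hat D$ at $(\hat u,\hat v,w)$. Every component has moved by $o(t)$.

The same argument applies with $D$ and $\hat D$ interchanged. So the graphs for $D$ and $\hat D$ have the same tangent vectors and the same derivable vectors at the fixed point. This proves proto-differentiability.

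Finally, $\operatorname{gph}S_{FJ}$ is the inverse image of

$$\operatorname{gph}N_X\times\{(\lambda,\nu)\in\Gamma\mid|\lambda|=1\}$$

under the $\mathcal C^1$ mapping $(u,v,w,x,\lambda)\mapsto(x,\mu,\lambda,\nu)$. In case (a) this mapping is a submersion along the graph, since $\nabla_v\mu=A(\pi\lambda)$, $\nabla_u\mu=0$ and $\nabla_u\nu=-I$. Tangent cones therefore pull back under its derivative. Both factors are semialgebraic, so the tangent cone to their product is the product of their tangent cones. Rescaling $\lambda$ shows that the normalization contributes exactly the equation $\lambda\cdot\lambda'=0$. This gives (2.5). □

When $Y$ is a cone, $\Gamma=\mathbb R_+\times\operatorname{gph}N_Y$. Put $X_*=T_X(x)\cap\mu^\perp$ and $Y_*=T_Y(y)\cap\nu^\perp$. By the reduction lemma [6, Lemma 2E.4], the tangent cones to $\operatorname{gph}N_X$ and $\operatorname{gph}N_Y$ are $\operatorname{gph}N_{X_*}$ and $\operatorname{gph}N_{Y_*}$. Thus (2.5) becomes

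$$\mu'\in N_{X_*}(x'),\qquad\nu'\in N_{Y_*}(y'),\qquad\lambda\cdot\lambda'=0,\qquad y_0'\ge0\ \text{ if }y_0=0.$$

For fixed $y_0'$, the first two relations are the Kuhn-Tucker conditions of an auxiliary quadratic program like that of [1], with the extra linear cost $y_0'\nabla_x\tilde f\cdot x'$. In case (b) the derivative can be of a different kind.

**Example 3.** Let $X=Y=\mathbb R$, let $\pi$ be the identity, and let $A(y_0,y)=y_0-y$, which is transversal. Take $f=w^2x$ and $F=0$. Near $\lambda=(1,1)/\sqrt2$, use the coordinate $z=1-y/y_0$. The Fritz John conditions are $u=xv$ and $w^2=zv$. At the origin the graph of the proto-derivative is the nonpolyhedral cone $u'=0$, $(w')^2=z'v'$.

## 3. Lower bounds

We first show that an adequate scheme must have full rank somewhere. Put

$$\Psi(s,x,y)=\big(\nabla_x\varphi(s,x)+y\nabla_x\Phi(s,x),\ \Phi(s,x)\big).$$

**Proposition 3.** *Fix any of the classes. If $P$ is adequate for $S_{KT}$ or for $S_{FJ}$, then $\nabla_s\Psi$ has rank $n+m$ at some point of $\mathbb R^k\times\operatorname{int}X\times\operatorname{int}Y$. In particular $k\ge n+m$, and $\nabla_s\Phi$ has rank $m$ at some point of $\mathbb R^k\times\operatorname{int}X$. The assertion about $\nabla_s\Phi$ also holds if $Y=\mathbb R^m$ and $P$ is adequate for $S_{pr}$.*

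**Proof.** Write $z=(x,y)$, and choose $(\bar s,\bar z)$ in the stated open set so that the rank of $\nabla_s\Psi$ is largest. The rank is then constant nearby. Suppose it is less than $n+m$. Let $\Pi$ be the orthogonal projection onto the range of $\nabla_s\Psi(\bar s,\bar z)$, and set $\Psi_0(s,z)=\Psi(s,z)-\Psi(\bar s,z)$. We claim that, near $(\bar s,\bar z)$,

$$\Pi\Psi_0(s,z)=0\quad\Longrightarrow\quad\Psi_0(s,z)=0. \tag{3.1}$$

Indeed, let $\sigma=\Pi\Psi_0$, and let $\tau$ be the orthogonal projection of $s-\bar s$ onto $\ker\nabla_s\Psi(\bar s,\bar z)$. By the inverse function theorem, $(\sigma,\tau,z)$ are $\mathcal C^1$ local coordinates, which we let range over a product of balls. The derivatives in $\sigma$ already account for the whole rank of $\nabla_s\Psi_0$, so $\Psi_0$ does not depend on $\tau$. It vanishes for $\sigma=\tau=0$, which corresponds to $s=\bar s$. This proves (3.1).

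Choose $a=(a_1,a_2)\ne0$ in $\mathbb R^n\times\mathbb R^m$ with $\Pi a=0$. With $\gamma$ as in (1.3), take the data

$$D(w,x)=-P(\bar s,x)+\gamma(w)(a_1\cdot x,\ a_2),$$

which have the same class as $P$. Near $(\bar s,\bar z)$ the Kuhn-Tucker conditions read $\Psi_0(s,z)+\gamma(w)a=0$. They hold at $(s,z)=(\bar s,\bar z)$ whenever $\gamma(w)=0$, and by (3.1) they force $\gamma(w)=0$. Hence $(s',w',z')=(0,1,0)$ is tangent to $\operatorname{gph}S_{KT}$ at $(\bar s,0,\bar z)$ but is not derivable. The same failure occurs for $S_{FJ}$, since normalizing $(1,y)$ is a smooth change of coordinates.

For $S_{pr}$ with $Y=\mathbb R^m$, repeat the argument with $\Phi$ in place of $\Psi$, with $z=x$, and with $D=-P(\bar s,x)+\gamma(w)(0,a)$. Feasibility alone now forces $\gamma(w)=0$ locally. When $\gamma(w)=0$ and $s=\bar s$, the perturbed data vanish, so $\bar x\in S_{pr}(\bar s,w)$. Again there is a tangent vector that is not derivable. □

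Fix $\lambda^0\in\operatorname{int}\Lambda$. For a unit vector $\bar\lambda\in\Lambda$, let $\lambda'=\lambda^0-(\lambda^0\cdot\bar\lambda)\bar\lambda$. This is the derivative at $t=0$ of the normalization of $\bar\lambda+t\lambda^0$. It points inward, in the sense that

$$\bar\lambda+t\lambda'+o(t)=(1-t\lambda^0\cdot\bar\lambda)\bar\lambda+t(\lambda^0+o(1))\in\operatorname{int}\Lambda\quad\text{for small }t>0. \tag{3.2}$$

**Proposition 4.** *Let $P$ be a $\mathcal C^2$ scheme with $k<m+((e+1)\#n)$, and let $(\bar s,\bar x)$ be any point. There are a unit vector $\bar\lambda\in\Lambda$ and a nonzero pair $(\xi,\eta)\in\mathbb R^n\times\mathbb R^m$ such that*

$$\chi:=\bar\lambda\cdot(\nabla_xP)\xi+\eta\cdot\Phi\qquad\text{satisfies}\qquad\nabla_s\chi(\bar s,\bar x)=0. \tag{3.3}$$

*If $\nabla_s\Phi(\bar s,\bar x)$ has rank $m$, one can take $|\xi|=1$.*

**Proof.** If that rank is less than $m$, take $\xi=0$ and a nonzero $\eta$ orthogonal to the range. Otherwise $K=\ker\nabla_s\Phi(\bar s,\bar x)$ has dimension $k-m<(e+1)\#n$.

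The space $W=\mathbb R\lambda^0+(\{0\}\times E)$ has dimension $e+1$ and lies in $\Lambda\cup(-\Lambda)$. Consider the bilinear map from $W\times\mathbb R^n$ to the dual of $K$ given by

$$(\lambda,\xi)\mapsto\nabla_s\big[\lambda\cdot(\nabla_xP)\xi\big](\bar s,\bar x)\big|_K.$$

It cannot be nonsingular, so it vanishes at a pair of unit vectors $(\bar\lambda,\xi)$. After a change of sign if necessary, $\bar\lambda\in\Lambda$. A linear functional vanishing on $K$ has the form $-\eta\nabla_s\Phi(\bar s,\bar x)$, and this gives (3.3). □

The scheme has no first-order effect on the combination of optimality conditions represented by $\chi$. We now disturb that combination, at a sparse sequence of scales, by more than the scheme can repair.

**Theorem 3.** *Let $0\le\alpha\le1$, and let $P$ be a scheme of class $\mathcal C^{2,\alpha}$ with $k<m+((e+1)\#n)$. Then $P$ is not adequate for $S_{FJ}$ in this class. If $Y=\mathbb R^m$ and $m<n$, it is not adequate for $S_{pr}$ either.*

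**Proof.** Suppose that one of these assertions fails. Proposition 3 gives a point $(\bar s,\bar x)$ with $\bar x\in\operatorname{int}X$ at which $\nabla_s\Phi$ has rank $m$. Proposition 4 then gives $\bar\lambda=(\bar y_0,\bar y)$, $\xi$ and $\eta$, with $|\xi|=1$. Subtracting $P(\bar s,\cdot)$ from $P$ amounts to a change of data and does not affect (3.3). After doing so and translating, we may assume that $(\bar s,\bar x)=(0,0)$ and $P(0,\cdot)=0$.

If $\alpha>0$, put $\omega(t)=t^\alpha$. If $\alpha=0$, let $\omega(t)$ be $t$ plus the maximum of $|\nabla^2P-\nabla^2P(0,0)|$ on the ball of radius $t$. In both cases $t\le\omega(t)\to0$ as $t\downarrow0$, and $\nabla_s\chi=O(\omega(t))$ on that ball. Since $P(0,\cdot)=0$, it follows that

$$\nabla_xP(s,x)=o(t)\quad\text{and}\quad\chi(s,x)=o(t\omega(t))\qquad\text{when }(s,x)=o(t). \tag{3.4}$$

Take a $\mathcal C^\infty$ function $\beta(w,x)$ on $\mathbb R\times\mathbb R^n$ that is supported in the ball of radius $1/3$ and equals $\xi\cdot x$ near the origin. Define

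$$\theta(w,x)=\sum_{j\ge1}\omega(t_j)\,t_j^2\,\beta\Big(\frac{w-t_j}{t_j},\frac{x}{t_j}\Big).$$

The summands have disjoint supports, and the $j$th has $\mathcal C^2$ norm $O(\omega(t_j))$. Hence $\theta$ is $\mathcal C^2$. The third derivatives of the $j$th summand are $O(\omega(t_j)/t_j)$. For $\alpha>0$ the Hessians of the summands therefore have uniformly bounded $\alpha$-Hölder constants, and disjointness of the supports gives $\theta\in\mathcal C^{2,\alpha}$. Also, $\theta(w,\cdot)=0$ for $w=0$ and for $w=2t_j$.

Let $J$ be a $(1+m)\times n$ matrix whose last $m$ rows form $J_1$, and let $H$ be a symmetric $n\times n$ matrix. Both will be chosen below, subject to

$$\bar\lambda J=0,\qquad J\xi=0,\qquad H\xi+J_1^T\eta=0. \tag{3.5}$$

Take the data

$$D(w,x)=Jx+\big(\tfrac12x\cdot Hx+\theta(w,x)\big)\bar\lambda.$$

At $s=0$, $x=0$, with $w=0$ or $w=2t_j$, we have $\tilde D=0$ and $\nabla_x\tilde D=J$.

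Now let $t=t_j\to0$ and $(s,w,x)=(0,t,0)+o(t)$. For large $j$ we have $\theta=t\omega(t)\,\xi\cdot x$ near $(w,x)$. By (3.4),

$$\nabla_x\tilde D=J+o(t). \tag{3.6}$$

Using (3.4) and (3.5), we also get

$$\bar\lambda\cdot(\nabla_x\tilde D)\xi+\eta\cdot\tilde F=\chi(s,x)+t\omega(t)+(\eta\cdot\bar y)\big(\tfrac12x\cdot Hx+\theta\big)=t\omega(t)(1+o(1)).$$

Since $(\nabla_x\tilde D)\xi=o(t)$, replacing the multiplier $\bar\lambda$ on the left by any $\lambda=\bar\lambda+O(t)$ changes the value by only $o(t^2)$. Consequently the relations

$$\lambda=\bar\lambda+O(t),\qquad\lambda\nabla_x\tilde D=0,\qquad\tilde F=0 \tag{3.7}$$

cannot all hold for large $j$.

For $S_{FJ}$, choose $J=0$ and $H=0$. By (1.1), every unit $\lambda\in\Lambda$ satisfies $(0,\lambda)\in S_{FJ}(0,w)$ for $w=0$ and $w=2t_j$. So $(0,1,0,\lambda')$ is tangent to the graph at $(0,0,0,\bar\lambda)$. If it were derivable, the resulting points of the graph at $t=t_j$ would have $x\in\operatorname{int}X$ and, by (3.2), $\lambda\in\operatorname{int}\Lambda$. They would then satisfy (3.7), which is impossible.

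For $S_{pr}$, with $Y=\mathbb R^m$ and $m<n$, choose $J$ with range $\bar\lambda^\perp$ and $J\xi=0$. This is possible because $m\le n-1$. Choose any symmetric $H$ with $H\xi=-J_1^T\eta$. The multiplier $\bar\lambda$ shows that $0\in S_{pr}(0,w)$ for $w=0$ and $w=2t_j$, so $(0,1,0)$ is tangent to the graph at the origin.

If this vector were derivable, then at $t=t_j$ we would have $\tilde F=0$ and $\lambda\nabla_x\tilde D=0$ for some unit vectors $\lambda$. By (3.6), $\lambda J=o(t)$. The left kernel of $J$ is $\mathbb R\bar\lambda$, so one of $\pm\lambda$ equals $\bar\lambda+o(t)$. This again gives (3.7), a contradiction. □

In the construction for $S_{FJ}$ one may add $|x|^4$ to $f$ without affecting the estimates. The failure then occurs at a unique global minimizer. In the construction for $S_{pr}$ it occurs at a point whose normalized multiplier is unique up to sign.

**Proof of Theorem 1.** The upper bound in (a) is [1, Theorem 3]. The upper bounds in (b) and (c) follow from Proposition 1 and Theorem 2. The lower bounds in (a) and (c) follow from Proposition 3, and those in (b) from Theorem 3. □

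By Theorem 1(c), a third derivative removes the topological obstruction to proto-differentiability. No amount of smoothness removes the obstruction to formula (2.5). This remains so even if the perturbation is designed for one particular problem and is allowed to depend on $w$.

**Theorem 4.** *Translate $X$ so that $0\in\operatorname{int}X$, and consider the data*

$$D_i(w,x)=w_{i0}^2+\sum_{j=1}^nw_{ij}^2x_j,\qquad i=0,\dots,m,$$

*which are affine in $x$. Let $\tilde D=D+P$, where $P(s,w,x)$ is of class $\mathcal C^{2,1}$, $s\in\mathbb R^k$, and $P(0,w,x)=0$. If at every point of $\operatorname{gph}S_{FJ}$ each solution of (2.5) is tangent to the graph, then $k\ge m+((e+1)\#n)$. This bound is attained.*

**Proof.** Attainment follows from Proposition 1 and Theorem 2(a). Suppose that $k$ is smaller, and apply Proposition 4 to $P(s,0,x)$ at the origin. Define $\chi(s,w,x)$ by the formula in (3.3). Then $\chi(0,w,x)=0$, while $\nabla_s\chi$ is locally Lipschitz and vanishes at the origin.

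At the point $(0,0,0,\bar\lambda)$ of the graph, every direction $(0,w',0,\lambda')$, with $\lambda'$ as in (3.2), has $\mu'=0$ and $\nu'=0$. It therefore satisfies (2.5), and is tangent by hypothesis. So along some sequence $t\downarrow0$ there are points of the graph with

$$s=o(t),\qquad w=tw'+o(t),\qquad x=o(t),\qquad\lambda=\bar\lambda+t\lambda'+o(t).$$

At these points $\chi=o(t^2)$ and $\nabla_x\tilde D=o(t)$. Moreover $\lambda\nabla_x\tilde D=0$ because $x\in\operatorname{int}X$, and $\tilde F=0$ by (1.1) and (3.2). Hence

$$0=\lambda\cdot(\nabla_x\tilde D)\xi+\eta\cdot\tilde F=t^2\Big[\sum_{i=0}^m\sum_{j=1}^n\bar\lambda_i\xi_j(w'_{ij})^2+\sum_{i=1}^m\eta_i(w'_{i0})^2\Big]+o(t^2).$$

The bracket must vanish for every $w'$. Since $\bar\lambda\ne0$, this forces $(\xi,\eta)=0$, a contradiction. □

The closest earlier work on the choice of perturbations is that of Dontchev and Rockafellar [7]. They replace the canonical perturbations of [1] by any *ample* parameterization, meaning one whose parameter Jacobian is surjective. Our derivation of (2.5) uses the same principle. Ampleness for the Kuhn-Tucker system evidently requires $n+m$ parameters, but it is only a sufficient condition for proto-differentiability. Proposition 3 and Theorem 3 derive their bounds from proto-differentiability itself. Theorem 2(b) shows that the distinction is real, since for $e\ge\rho(n)$ it obtains proto-differentiability with too few parameters for ampleness to hold everywhere.

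Levy and Rockafellar [8] proved proto-differentiability for stationary points, with the multipliers eliminated, under the constraint qualification of [1]. Mohammadi, Mordukhovich and Sarabi [9] calculate proto-derivatives of composite subgradient mappings under the weaker condition of metric subregularity. Theorem 2 needs no qualification, at the price of tilting the constraints and admitting $y_0=0$. Abnormal points have also been studied by Jongen, Jonker and Twilt [10] in generic one-parameter families, by Poore and Tiahrt [11] through bifurcation in the normalized Fritz John system, and by Arutyunov and Izmailov [12], who estimate optimal values and solutions under weakened regularity assumptions. Those results restrict the data, whereas a scheme here must work for all data of a given smoothness.

The last step of Proposition 2, with its two different scalings, is the familiar 2-regularity argument; see Avakov [13]. The topological facts used in the Corollary are classical, and Wang and Xu [14] have used nonsingular bilinear maps in a comparable way to count measurements in matrix recovery and phase retrieval. We know of no earlier appearance of these maps in sensitivity analysis. We have not determined the least number of parameters for $S_{pr}$ beyond the case stated in Theorem 1(b), nor the corresponding numbers for a fixed nonzero $g$ in the model of [1].
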